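\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\LARGE\bf Three Carrier Reversals Are Necessary and Sufficient to Control a Driftless Two-level Ensemble with Bounded Transverse Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Cheng steer a driftless two-level ensemble, whose coupling ranges over a compact interval of positive numbers, with a carrier $u=\pm1$ and a transverse input $v$. Their error tends to zero as the number of sign reversals of $u$ grows. We ask what the reversals are needed for, when the duration is free and the cost is the transverse energy $\int v^2$. With three reversals, every continuous $\SU$-valued target can be approximated uniformly with an energy bounded independently of the target and of the accuracy. With two reversals, the energy diverges for a Baire-generic target, and for every constant gate other than the identity and the half turns about axes orthogonal to the carrier axis. We also show that $k$ times the least energy with $k$ reversals converges to an explicit integral of the squared sub-Riemannian distance on $\SU$, minimized over one real parameter.
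\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

This paper concerns the cost of steering the family of two-level quantum systems
\begin{equation}
\label{eq:intro}
 i\dot X(\omega,t)=\omega\bigl(u(t)\sigma_x+v(t)\sigma_y\bigr)X(\omega,t),\qquad X(\omega,0)=\Id,
\end{equation}
where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices and $\omega\in[a,b]$, with $0<a<b$. A \emph{target} is a continuous map $U:[a,b]\to\SU$. The \emph{error} of a control defined on $[0,T]$ is $\max_{\omega\in[a,b]}\|X(\omega,T)-U(\omega)\|$, in the operator norm.

Approximate controllability of such ensembles goes back to Li and Khaneja \cite{LK}; see also \cite{BCR}. For a related system with a fixed drift and one real control, it was proved in \cite{RABS}, where adiabatic inversions are used to undo the drift. Composite pulses with prescribed polynomial responses are constructed in \cite{LYC}. Liang and Cheng \cite{LC} gave a simple design for \eqref{eq:intro}, which reaches $\exp(-if(\omega)\sigma_y)$ for smooth $f$. Their first input is a \emph{carrier} $u=\pm1$ that changes sign $2N+1$ times. Their second input consists of $2N$ scaled copies of a Fourier transform computed from $f$. Up to a truncation term, their error bound is $\mathcal O(1/N)$.

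It is natural to ask how many of these reversals are needed, and what is gained by the others. We measure this by the energy of $v$. A \emph{control with $k$ reversals} consists of a duration $T\ge0$, a piecewise constant $u:[0,T]\to\{-1,1\}$ with at most $k$ sign changes, and a real $v\in L^2(0,T)$. Its \emph{energy} is $\int_0^Tv^2\dd t$; the duration is not penalized. Let $\cE_k(U,\epsilon)$ be the infimum of the energy over the controls with $k$ reversals and error at most $\epsilon$, and let
\[
 \cE_k(U)=\lim_{\epsilon\to0}\cE_k(U,\epsilon)\in[0,\infty].
\]

We prove that $\cE_3$ is bounded on the set of all targets, whereas $\cE_2$ is infinite on a residual set. Thus the shortest sign pattern of \cite{LC}, the one with $N=1$, already permits arbitrary accuracy at bounded energy, and no shorter pattern does so for all targets. For a constant target $U\ne\Id$, the least $k$ with $\cE_k(U)<\infty$ is two if $U=-i(\cos\theta\,\sigma_y+\sin\theta\,\sigma_z)$ for some $\theta$, and three otherwise. Below these thresholds the energy is at least of order $\log(1/\epsilon)$. Finally, for every target,
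\begin{equation}
\label{eq:law}
 \lim_{k\to\infty}k\,\cE_k(U)=\frac2\pi\,\inf_{s\in\mathbb R}\int_a^b d\bigl(e^{is\omega\sigma_x}U(\omega)\bigr)^2\,\frac{\mathrm d\omega}{\omega^2},
\end{equation}
where $d$ is the sub-Riemannian distance from $\Id$ for the orthonormal frame $i\sigma_y,i\sigma_z$.

The closest earlier results on energy come from magnetic resonance. Rourke and Morris \cite{RM} and Epstein \cite{Ep} design pulses by inverse scattering, and a trace formula gives the least energy that produces a prescribed magnetization profile \cite{Ep,Ma}. There the drift keeps one sign while the pulse is on, and the target is a Bloch vector rather than a propagator. We apply the same transform between consecutive reversals, and we also use the pure soliton pulses known in that field. The practice of splitting a large rotation into refocused small ones appears in \cite{PNM}, and pulses for amplitude-dispersed ensembles with a sign-reversed carrier appear in \cite{GCD}. To our knowledge, neither the threshold nor the law \eqref{eq:law} has been obtained before.

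Section~\ref{sec:main} recalls the scattering transform, and then states and proves the three results. Section~\ref{sec:examples} evaluates them on the targets used in \cite{LC}.

\section{MAIN RESULTS}
\label{sec:main}

Throughout this section we work in an eigenbasis of the carrier. A constant unitary conjugation sends $(\sigma_x,\sigma_y,\sigma_z)$ to $(\sigma_z,\sigma_x,\sigma_y)$ and turns \eqref{eq:intro} into
\begin{equation}
\label{eq:main}
 i\dot X=\omega\bigl(u\sigma_z+v\sigma_x\bigr)X .
\end{equation}
For $W\in\SU$, $s\in\mathbb R$ and $p\in\mathbb C$ we write
\[
 W=\begin{pmatrix}\alpha(W)&-\overline{\beta(W)}\\ \beta(W)&\overline{\alpha(W)}\end{pmatrix},\qquad
 Z_s=e^{-is\omega\sigma_z},\qquad
 J(p)=\frac1{\sqrt{1+|p|^2}}\begin{pmatrix}1&-\bar p\\ p&1\end{pmatrix}.
\]
Thus $\alpha(W)=1$ means $W=\Id$, and $\alpha(W)=0$ means that $W$ is a half turn about an axis orthogonal to the carrier axis.

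A \emph{leg} is a control on which $u$ is constant. It is \emph{forward} if $u=1$, \emph{backward} if $u=-1$, and \emph{idle} if $v=0$. To \emph{retrace} a leg is to run it in reverse order with both inputs negated. This exchanges forward and backward legs, preserves the energy, and inverts the propagator.

\subsection{Scattering transform}

It is convenient to describe a forward leg by the angle $\phi=\arctan v$, as a function of the arc length $s=\int\sqrt{1+v^2}\dd t$. Let $\phi$ be a real Schwartz function, let $H=\cos\phi\,\sigma_z+\sin\phi\,\sigma_x$, and let $X_R$ be the propagator of $i\partial_sX=\omega HX$ from $-R$ to $R$. In the frame of $Z_s$, the Hamiltonian $\omega Z_{-s}(H-\sigma_z)Z_s$ is integrable in $s$. Hence
\[
 S^\phi=\lim_{R\to\infty}Z_{-R}X_RZ_{-R}
\]
exists locally uniformly in $\omega\in\mathbb R$, and the Dyson series gives
\begin{equation}
\label{eq:excess}
 \alpha(S^\phi)=1+i\omega\,\ell(\phi)+\mathcal O(\omega^2),\qquad \ell(\phi):=\int_{\mathbb R}(1-\cos\phi)\dd s .
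\end{equation}

Let $0<\delta<\pi/2$ and $\ell\geq 0$. We call $S:[a,b]\to\SU$ \emph{$(\delta,\ell)$-realizable} if, for every $\epsilon>0$ and all large $R$, there is a forward leg with
\[
 |v|\le\tan\delta,\qquad \int v^2\dd t\le(1+\sec\delta)\,\ell,
\]
whose propagator is within $\epsilon$ of $Z_RSZ_R$ on $[a,b]$. We use two rules.
\begin{itemize}
\item If $\|\phi\|_\infty\le\delta$, then $S^\phi$ is $(\delta,\ell(\phi))$-realizable. Indeed, with $\mathrm dt=\cos\phi\dd s$ and $v=\tan\phi$, we have $v^2\dd t=(1+\sec\phi)(1-\cos\phi)\dd s$.
\item If $S$ is $(\delta,\ell)$-realizable and $D$ is diagonal and $(\delta,\ell')$-realizable, then $SD$ and $DS$ are $(\delta,\ell+\ell')$-realizable. To see this, concatenate the two legs and add an idle time $2R$ at one end. For instance, $Z_{2R}(Z_RSZ_R)(Z_RDZ_R)=Z_{3R}SDZ_{3R}$.
\end{itemize}

The classical substitution $X=e^{-i\phi\sigma_y/2}Y$ leads to the Zakharov--Shabat system
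\begin{equation}
\label{eq:ZS}
 \partial_sY=\begin{pmatrix}-i\omega&q\\-q&i\omega\end{pmatrix}Y,\qquad q=\phi'/2 .
\end{equation}
For a real Schwartz potential $q$ and real $\omega$, let $Y^\pm=\mu^\pm Z_s$ be the solutions of \eqref{eq:ZS} with $\mu^\pm\to\Id$ as $s\to\pm\infty$. They take values in $\SU$. The scattering matrix is $(Y^+)^{-1}Y^-$, and it equals $S^\phi$ when $q=\phi'/2$ with $\phi$ Schwartz.

Let $\cD=C_c^\infty((0,\infty),\mathbb C)$, each $r\in\cD$ being extended to $\mathbb R$ by $r(-\omega)=\overline{r(\omega)}$. We quote two standard facts.

\medskip\noindent
\textbf{(F1)} (Inverse scattering without eigenvalues; see \cite{BC}, \cite[Part~I, Ch.~II]{FT}, and \cite[Sec.~2]{BJM} for the present conventions.) For $r\in\cD$ there is a unique Schwartz potential $q$ whose scattering matrix $S_r$ has first column $(\alpha_r,r\alpha_r)^{T}$, where $\alpha_r$ is the boundary value from above of
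\begin{equation}
\label{eq:outer}
 \alpha_r(z)=\exp\Bigl(\frac{i}{2\pi}\int_{\mathbb R}\frac{\log(1+|r(\omega)|^2)}{\omega-z}\dd\omega\Bigr).
\end{equation}
It is real, by the symmetry of $r$. With $\mu=\mu^+$ and $\rho=re^{2is\omega}$, the matrices
\begin{equation}
\label{eq:RH}
 m_+=\mu\begin{pmatrix}1&0\\ \rho&1\end{pmatrix},\qquad m_-=\mu\begin{pmatrix}1&-\bar\rho\\0&1\end{pmatrix}
\end{equation}
are the continuous upper and lower boundary values of a function $m(s,\cdot)$ that is holomorphic off $\mathbb R$, has determinant one, and tends to $\Id$ at infinity.

\medskip\noindent
\textbf{(F2)} (Breathers of the modified Korteweg--de Vries equation \cite{Wa,La}.) If $\re\zeta>0$ and $\im\zeta>0$, then
\[
 \phi(s)=4\arctan\Bigl(\frac{\im\zeta}{\re\zeta}\,\frac{\sin(2s\re\zeta)}{\cosh(2s\im\zeta)}\Bigr)
\]
satisfies $S^\phi=\diag(B_\zeta,\bar B_\zeta)$, where $B_\zeta(z)=\frac{(z-\zeta)(z+\bar\zeta)}{(z-\bar\zeta)(z+\zeta)}$.

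\medskip
For the potential in (F1), put $\phi_r(s)=-2\int_s^\infty q$. As for the short pulse equation \cite{BSZ}, the angle can be read off at the spectral point $0$. Since $r$ vanishes near $0$, the function $m$ is holomorphic there, and \eqref{eq:ZS} gives
\begin{equation}
\label{eq:angle}
 m(s,0)=\mu(s,0)=e^{i\phi_r(s)\sigma_y/2}.
\end{equation}

\begin{lemma}
\label{lem:scatter}
For $r,\tilde r\in\cD$, the function $\phi_r$ is Schwartz, $S^{\phi_r}=S_r$, and
\[
 \ell(\phi_r)=\frac1\pi\int_0^\infty\log(1+|r|^2)\,\frac{\mathrm d\omega}{\omega^2},\qquad
 \|\phi_r-\phi_{\tilde r}\|_\infty\le\frac2\pi\int_0^\infty|r-\tilde r|\,\frac{\mathrm d\omega}{\omega}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:RH}, the jump of $m\tilde m^{-1}$ across $\mathbb R$ is
\[
 \mu\begin{pmatrix}0&\overline{\rho-\tilde\rho}\\ \rho-\tilde\rho&0\end{pmatrix}\tilde\mu^{-1}.
\]
It has norm $|r-\tilde r|$, because $\mu$ and $\tilde\mu$ are unitary. The function $m\tilde m^{-1}-\Id$ is the Cauchy integral of this jump. Evaluating it at $0$ and using \eqref{eq:angle}, we get
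\[
 2\Bigl|\sin\frac{\phi_r(s)-\phi_{\tilde r}(s)}4\Bigr|\le h:=\frac1\pi\int_0^\infty|r-\tilde r|\,\frac{\mathrm d\omega}\omega .
\]
The difference $\phi_r-\phi_{\tilde r}$ is continuous and vanishes at $+\infty$, so it is bounded by $4\arcsin(h/2)$ if $h<2$. Cutting the segment from $r$ to $\tilde r$ into $n$ equal parts gives the bound $4n\arcsin(h/(2n))$, which tends to $2h$. This proves the inequality.

Since $|r|$ is even, $S_r(0)=\Id$, and hence $\phi_r(-\infty)\in4\pi\mathbb Z$. By the inequality, $\phi_{tr}(-\infty)$ is continuous in $t\in[0,1]$, and $\phi_0=0$. Thus $\phi_r(-\infty)=0$, so $\phi_r$ is Schwartz and $S^{\phi_r}=S_r$. The formula for $\ell(\phi_r)$ follows by comparing \eqref{eq:excess} with the derivative of \eqref{eq:outer} at $0$.
\end{proof}

We have $S_r=J(r)\Delta_r$, where $\Delta_r=|\alpha_r|^{-1}\diag(\alpha_r,\bar\alpha_r)$ is smooth and is determined by the function $|r|$. Conjugating $J(p)$ by a diagonal element of $\SU$ changes only the argument of $p$. Hence, for $p\in\cD$ and smooth diagonal maps $\Delta',\Delta'':(0,\infty)\to\SU$ with $\Delta'\Delta''=\Delta_p$,
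\begin{equation}
\label{eq:shift}
 \Delta'J(p)\Delta''=S_r\quad\text{on }(0,\infty),\quad\text{for some }r\in\cD\text{ with }|r|=|p|.
\end{equation}
The factor $\Delta_r$ depends nonlocally on $|r|$ and cannot be prescribed separately. The next lemma cancels it between a forward leg and a backward leg.

\begin{lemma}
\label{lem:pair}
\emph{(i)} If $W\in\SU$ has entries $\alpha$ and $\beta\ne0$, then $W=J(p')J(p)$ with
\[
 p=(1-\alpha)/\bar\beta,\qquad p'=(1-\bar\alpha)/\bar\beta .
\]
\emph{(ii)} If $p,p'\in\cD$ and $|p|=|p'|$, then $J(p')J(p)=S_{r'}^{-1}S_r$ on $(0,\infty)$ for some $r,r'\in\cD$ with $|r|=|r'|=|p|$.
\end{lemma}

\begin{proof}
In (i), both $1+|p|^2$ and $1+|p'|^2$ equal $c=(2-\alpha-\bar\alpha)/|\beta|^2$, while $1-\bar p'p=c\alpha$ and $p+p'=c\beta$. In (ii), use \eqref{eq:shift} to define $S_r=\Delta_pJ(p)$ and $S_{r'}=\Delta_pJ(-p')$.
\end{proof}

\subsection{Control design with three reversals}

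The control has four legs, with $u=-1,1,-1,1$. The first leg moves the target away from the diagonal matrices, where Lemma~\ref{lem:pair}(i) is singular. The second and third legs produce the modified target. The fourth leg is idle.

\begin{theorem}[Three reversals suffice]
\label{thm:three}
For every $A>0$ there is a constant $C=C(a,b,A)$ with the following property. For every target $U$ and every $\epsilon>0$, there is a control with three reversals, error at most $\epsilon$, $|v|\le A$, and $\int v^2\dd t\le C$.
\end{theorem}

\begin{remark}
For the targets of \cite{LC}, Lemma~\ref{lem:pair} gives $|r|=|r'|=|\tan(f/2)|$. This replaces the amplitude $f/2$ that the Fourier design uses when $N=1$. However, on a wide interval $\phi_r$ may reach $\pm\pi/2$, and then it does not define a leg.
\end{remark}

To remove this difficulty, we spread $\phi_r$ out by multiplying $r$ by a rapidly varying phase, and we compensate for this phase with breathers placed in the same legs. Put
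\[
 \chi(z)=\frac{1+iz}{1-iz},\qquad K=[a/2,2b].
\]
For real $\omega$ we have $\chi(\omega)=e^{2i\arctan\omega}$. The following lemma is a soft form of the dispersive decay familiar from long-time asymptotics (compare \cite{BJM}).

\begin{lemma}
\label{lem:chirp}
For $r\in\cD$ we have $\|\phi_{r\chi^n}\|_\infty\to0$ as the integer $n$ tends to $\pm\infty$.
\end{lemma}

\begin{proof}
The function $\phi_{r\chi^n}$ is continuous and vanishes at infinity. It therefore suffices to show that every sequence of pairs $(n,s)$ with $|n|\to\infty$ has a subsequence along which $\sin(\phi_{r\chi^n}(s)/2)\to0$. For the data $r\chi^n$ we have $\rho=re^{i\Theta}$, where $\Theta=2n\arctan\omega+2s\omega$. Let $\lambda=|n|+|s|$. Then $\Theta''=\mathcal O(\lambda)$, and along a subsequence $\Theta'/\lambda$ converges uniformly to
\[
 \vartheta(\omega)=\frac{2c_1}{1+\omega^2}+2c_2,\qquad |c_1|+|c_2|=1 .
\]
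This function has at most two zeros.

Let $P_\pm$ be the orthogonal projections of $L^2(\mathbb R)$ onto the Hardy spaces of the upper and lower half-planes. If $g\in C_c^\infty(\{\pm\vartheta>0\})$, one integration by parts gives
\[
 \int g(\omega)e^{-i\Theta(\omega)-i\xi\omega}\dd\omega=\mathcal O\Bigl(\frac1{\lambda+|\xi|}\Bigr)\qquad\text{for }\pm\xi\ge0 .
\]
Thus $P_\pm(e^{-i\Theta}g)\to0$ in $L^2$. By density, the orthogonal projections $\Pi=e^{i\Theta}P_+e^{-i\Theta}$ converge strongly to multiplication by the indicator of $\{\vartheta<0\}$. The case $\xi=0$ shows that $e^{-i\Theta}\to0$ weak-$*$ in $L^\infty$.

Let $w=\mu_{11}-1$. The function $m-\Id$ is the Cauchy integral of $m_+-m_-$, so \eqref{eq:RH} gives $w=-P_-(\rho\mu_{12})$ and $\mu_{12}=P_+(\bar\rho(1+w))$. Therefore
\[
 (1+Q)w=-P_-(r\,\Pi\bar r),\qquad Q=P_-\,r\,\Pi\,\bar r\,P_-\ge0 .
\]
The operators $Q$ converge strongly and $\|(1+Q)^{-1}\|\le1$, so the inverses converge strongly. The right-hand side converges in $L^2$, and hence so does $w$. By \eqref{eq:angle},
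\[
 \sin\frac{\phi_{r\chi^n}(s)}2=m_{12}(s,0)=\frac1{2\pi i}\int\frac{(1+w)\bar r}{\omega}\,e^{-i\Theta}\dd\omega .
\]
The function $(1+w)\bar r/\omega$ converges in $L^1$, so the integral tends to zero.
\end{proof}

By \eqref{eq:excess}, the cost of a diagonal factor is measured by its derivative at $0$. This derivative is of order $n$ for $\chi^n$, but a small perturbation makes it bounded.

\begin{lemma}
\label{lem:breather}
Let $\eta>0$ and $0<\delta<\pi/2$. For all large $n$ there is a rational function $B$, unimodular on $\mathbb R$, such that $\diag(B,\bar B)$ is $(\delta,2/\eta)$-realizable and
\[
 |B(\omega)-\chi(\omega)^n|\le2\eta\,|\omega-1/\omega|\qquad(\omega>0).
\]
\end{lemma}

\begin{proof}
Define
\[
 h_n=i\,\frac{1+\chi^n}{1-\chi^n},\qquad h(z)=\eta\Bigl(z-\frac1z\Bigr),\qquad B=\frac{h_n+h-i}{h_n+h+i}.
\]
The rational functions $h_n$ and $h$ are real on $\mathbb R$ and map the upper half-plane into itself. So $B$ is a finite Blaschke product. The inequality holds because $\chi^n=(h_n-i)/(h_n+i)$ and the map $x\mapsto(x-i)/(x+i)$ is $2$-Lipschitz on $\mathbb R$. Since $h_n(z)\sim-1/(nz)$ at $0$, we also have
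\[
 B(-\bar z)=\overline{B(z)},\qquad B(0)=B(\infty)=1,\qquad -iB'(0)=\frac2{\eta+1/n}\le\frac2\eta .
\]

A zero $\zeta$ of $B$ satisfies $h_n(\zeta)+h(\zeta)=i$, and therefore
\[
 \eta\,(1+|\zeta|^{-2})\im\zeta=\im h(\zeta)<1 .
\]
Fix $\kappa>0$. The zeros with $\im\zeta\ge\kappa|\zeta|$ thus lie in a compact subset of the open upper half-plane that is independent of $n$. On this set $h_n\to i$ uniformly and $h$ does not vanish, so for large $n$ there are no such zeros.

Taking $\kappa$ small, we find that for large $n$ the zeros form pairs $\zeta,-\bar\zeta$ with $0<4\im\zeta/\re\zeta\le\delta$. Since $B(\infty)=1$, the function $B$ is the product of the corresponding $B_\zeta$, counted with multiplicity. By (F2) and \eqref{eq:excess}, each $\diag(B_\zeta,\bar B_\zeta)$ is $(\delta,-iB_\zeta'(0))$-realizable. The numbers $-iB_\zeta'(0)$ add up to $-iB'(0)$.
\end{proof}

\begin{lemma}
\label{lem:flat}
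For $0<\delta<\pi/2$ and $M>0$ there is $\ell_0=\ell_0(a,b,\delta,M)$ with the following property. Given finitely many $r_j\in\cD$, supported in $K$ on the positive axis, with $\int_K|r_j|\le M$, there is a diagonal map $D:[a,b]\to\SU$ such that all of $DS_{r_j}$, $S_{r_j}D$ and $DS_{r_j}D$ are $(\delta,\ell_0)$-realizable.
\end{lemma}

\begin{proof}
Let $\Lambda=\max_K|1-\omega^{-2}|$ and define $\eta$ by $8\eta\Lambda M/\pi=\delta/2$. Take $B$ from Lemma~\ref{lem:breather}, and let $D=\diag(B,\bar B)$. On $K$ we have $|B^{\pm2}-\chi^{\pm2n}|\le4\eta\Lambda\omega$. For $r=r_j$, Lemmas~\ref{lem:scatter} and~\ref{lem:chirp} then give
\[
 \|\phi_{rB^{\pm2}}\|_\infty\le\|\phi_{r\chi^{\pm2n}}\|_\infty+\delta/2\le\delta
\]
once $n$ is large. Note that $n$ depends on the $r_j$, but $\eta$ does not. Since $\log(1+x^2)\le x$ for $x\ge0$, the matrices $S_{rB^{\pm2}}$ are $(\delta,4M/(\pi a^2))$-realizable. Finally,
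\[
 DS_r=S_{rB^{-2}}D,\qquad S_rD=DS_{rB^2},\qquad DS_rD=S_{rB^{-2}}D^2 .
\]
We may therefore take $\ell_0=4M/(\pi a^2)+4/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\delta=\arctan A$, and fix $\gamma\in(0,1/2]$ with $\frac2\pi\gamma\log(4b/a)\le\delta$. It suffices to achieve the error $7\epsilon$ for each $\epsilon\le\gamma/40$.

Let $\Omega=\{\omega\in[a,b]:|\beta(U(\omega))|\le\gamma/2\}$, a compact set. Choose $r_0\in\cD$, supported in $K$, with $0\le r_0\le\gamma$ and $r_0=\gamma$ on $\Omega$, such that
\[
 \Omega'=\{\omega\in[a,b]\setminus\Omega:r_0(\omega)\ne0\}
\]
has measure at most $\epsilon$. By Lemma~\ref{lem:scatter}, $S_{r_0}$ is $(\delta,1/a)$-realizable. Fix a corresponding forward leg whose propagator $G$ is within $\epsilon$ of $G_0=Z_{R_0}S_{r_0}Z_{R_0}$. We have $\beta(UG_0)=\beta(U)\alpha(G_0)+\overline{\alpha(U)}\beta(G_0)$. On $\Omega$ this gives
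\[
 |\beta(UG_0)|\ge\frac{\gamma\sqrt{1-\gamma^2/4}-\gamma/2}{\sqrt{1+\gamma^2}}\ge\frac{2\gamma}5 .
\]
Outside $\Omega\cup\Omega'$, the matrix $G_0$ is diagonal and $|\beta(UG_0)|>\gamma/2$.

Next we choose a smooth $W:[a,b]\to\SU$ with $\|W-UG\|\le5\epsilon$ and $|\beta(W)|\ge\epsilon$ everywhere. First move the curve $UG$ by at most $\epsilon$ so that it misses the circle $\{\beta=0\}$, which has codimension two. Then, wherever $|\beta|<2\epsilon$, change $(|\alpha|,|\beta|)$ to $(\sqrt{1-4\epsilon^2},2\epsilon)$ and keep the arguments; this moves the curve by at most $3\epsilon$. Finally, smooth it with error at most $\epsilon$. Outside $\Omega'$ we then have $|\beta(W)|\ge2\gamma/5-6\epsilon\ge\gamma/4$.

Lemma~\ref{lem:pair}(i) gives smooth $p,p'$ with $W=J(p')J(p)$ and $|p|=|p'|\le2/|\beta(W)|$. Hence $\int_a^b|p|\le8(b-a)/\gamma+2$. Extend $W$ smoothly a little beyond $[a,b]$, and multiply $p$ and $p'$ by a common cutoff equal to one on $[a,b]$. By Lemma~\ref{lem:pair}(ii), $W=S_{r'}^{-1}S_r$ on $[a,b]$, where $r,r'\in\cD$ are supported in $K$ and
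\[
 \int_K|r|=\int_K|r'|\le M:=8(b-a)/\gamma+3 .
\]
The constant $M$ depends neither on $U$ nor on $\epsilon$. Let $\ell_0$ and $D$ be given by Lemma~\ref{lem:flat}. For large $R$, apply the following four legs:
\begin{itemize}
\item $u=-1$: retrace the leg of $G$, and then idle for a time $R$;
\item $u=1$: realize $Z_RDS_rZ_R$ within $\epsilon$;
\item $u=-1$: retrace a leg that realizes $Z_RDS_{r'}Z_R$ within $\epsilon$;
\item $u=1$: idle for a time $R$.
\end{itemize}
The final state is within $2\epsilon$ of
\[
 Z_R\,(Z_RDS_{r'}Z_R)^{-1}\,(Z_RDS_rZ_R)\,Z_{-R}G^{-1}=WG^{-1},
\]
and so within $7\epsilon$ of $U$. We have $|v|\le A$, and the energy is at most $(1+\sec\delta)(1/a+2\ell_0)$.
\end{proof}

\subsection{Fewer than three reversals}

No bound on the amplitude of $v$ is assumed in the following lower bounds.

\begin{theorem}[Two reversals do not suffice]
\label{thm:two}
Let the target $U$ equal a constant $U_0$ on an interval $I\subset[a,b]$ of positive length. There is $c=c(U_0,I,b)>0$ such that the following hold.
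\begin{itemize}
\item[(i)] If $\alpha(U_0)\notin\{0,1\}$, then $\cE_2(U,\epsilon)\ge c\log(1/\epsilon)-1$ for $0<\epsilon<1$.
\item[(ii)] If $\alpha(U_0)=0$, then $\cE_1(U,\epsilon)\ge c\log(1/\epsilon)-1$ for $0<\epsilon<1$.
\item[(iii)] If $\alpha(U_0)=0$ and $I=[a,b]$, then $\cE_2(U)<\infty$.
\end{itemize}
\end{theorem}

\begin{remark}[Generic targets]
By the definition of $\cE_2$, each set $\{U:\cE_2(U)\le M\}$ is closed in the uniform topology. It contains none of the targets in (i), and these are dense. Hence $\cE_2(U)=\infty$ for all $U$ in a dense $G_\delta$ set of targets.
\end{remark}

The proof continues the propagator of each leg to complex $\omega$. The energy controls this continuation near $0$, however long the leg is.

\begin{lemma}
\label{lem:leg}
\emph{(i)} Let $X(z)$ be the propagator of a forward leg of energy $e$, and let $L=\int\sqrt{1+v^2}\dd t$. Then $V(z)=e^{iLz}X(z)$ is entire, and $\|V(z)\|\le1$ for $\im z\ge0$. Its entry $F=V_{11}$ satisfies $F(0)=1$ and $F'(0)=i\ell$ with $0\le\ell\le e/2$, and $|F|$ is even on $\mathbb R$.

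\emph{(ii)} If $F$ is entire, $|F|\le1$ for $\im z\ge0$, $F(0)=1$ and $F'(0)=i\ell$ with $\ell\geq0$, then
\[
 |1-F(iy)|\le\ell y\quad(y>0),\qquad \int_{\mathbb R}\log\frac1{|F(\omega)|}\,\frac{\mathrm d\omega}{\omega^2}\le\pi\ell .
\]
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $\|X(z)\|\le e^{L|\im z|}$. Differentiating \eqref{eq:main} at $z=0$ gives $\ell=\int(\sqrt{1+v^2}-1)\dd t\le e/2$. Also $X(-\omega)=\overline{X(\omega)}$ for real $\omega$. This proves (i).

In (ii), Julia's lemma \cite{Ga}, which is the Schwarz--Pick inequality for the points $iy$ and $it$ in the limit $t\to0$, gives
\[
 |1-F(iy)|^2\le\frac{\ell y}2\bigl(1-|F(iy)|^2\bigr)\le\ell y\,|1-F(iy)| .
\]
Since $\log|F|$ is subharmonic and bounded above,
\[
 \frac1\pi\int_{\mathbb R}\frac{\log(1/|F(\omega)|)}{\omega^2+y^2}\dd\omega\le\frac1y\log\frac1{|F(iy)|}.
\]
The right-hand side tends to $\ell$ as $y\to0$, and monotone convergence completes the proof.
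\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Consider a control with two reversals and error at most $\epsilon$. Put $w=1+\int v^2\dd t$ and $\alpha=\alpha(U_0)$. Negating both inputs replaces $X$ by $\bar X$, and the hypotheses are invariant under $U_0\mapsto\bar U_0$. We may thus assume that $u=-1,1,-1$ on three consecutive legs, some of which may be empty, with propagators $X_1,X_2,X_3$.

Apply Lemma~\ref{lem:leg}(i) to the forward legs with propagators $X_1^{-1}$, $X_2$ and $X_3^{-1}$. This gives numbers $L_j$ and matrix functions $V_j$. Let $\lambda=L_1+L_3-L_2$ and $\lambda_\pm=\max(\pm\lambda,0)$, and define
\[
 \Phi(z)=e^{i\lambda_+z}V_2(z)-e^{i\lambda_-z}V_3(z)U_0V_1(z)=e^{i\lambda_-z}\,V_3\,(X_3X_2X_1-U_0)\,V_1 .
\]
The first expression shows that $\|\Phi\|\le2$ in the upper half-plane. The second shows that $\|\Phi\|\le\epsilon$ on $I$. For $0<y\le1$, the harmonic measure of $I$ at $iy$ is at least $c_0y$, with $c_0=|I|/(\pi(1+b^2))$. By the two-constants theorem,
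\begin{equation}
\label{eq:twoconst}
 \|\Phi(iy)\|\le2\epsilon^{c_0y}\qquad(0<y\le1).
\end{equation}

The first row and the first column of $V_j(iy)$ have norm at most one. Their squared distance from $(1,0)$ is therefore at most $2-2\re (V_j)_{11}(iy)$, which is at most $wy$ by Lemma~\ref{lem:leg}. The upper left entry of $\Phi(iy)$ now gives
\begin{equation}
\label{eq:key}
 \bigl|e^{-\lambda_+y}-e^{-\lambda_-y}\alpha\bigr|\le3\sqrt{wy}+2\epsilon^{c_0y}.
\end{equation}
Let $0<\kappa\le1/2$ and $y_0=\kappa/w$. For $y=y_0$ and for $y=2y_0$, the right-hand side is at most
\[
 \tau=3\sqrt{2\kappa}+2\epsilon^{c_0\kappa/w}.
\]
Put $t=e^{-|\lambda|y_0}$. If $\lambda\ge0$, then $|t-\alpha|\le\tau$ and $|t^2-\alpha|\le\tau$, so $|\alpha^2-\alpha|\le3\tau$. If $\lambda<0$, then $|1-t\alpha|\le\tau$, so $1-t\le\tau$ and $|1-\alpha|\le2\tau$. In case (i), we conclude that $\tau\ge\tau_0:=|\alpha(1-\alpha)|/3>0$.

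In case (ii), the third leg is empty, so $V_3=\Id$, and \eqref{eq:key} gives $e^{-\lambda_+y_0}\le\tau$. If $\lambda\le0$, then $\tau\ge1$. If $\lambda>0$, then $U_0V_1=e^{i\lambda z}V_2-\Phi$, and \eqref{eq:twoconst} yields
\[
 1-\sqrt\kappa\le\|V_1(iy_0)\|\le\tau+2\epsilon^{c_0y_0}.
\]
Hence $\tau\ge\tau_0:=1/2$.

In either case, choose $\kappa$ so that $3\sqrt{2\kappa}=\tau_0/2$. Then $\epsilon^{c_0\kappa/w}\ge\tau_0/4$, that is, $w\ge c_0\kappa\log(1/\epsilon)/\log(4/\tau_0)$. This proves (i) and (ii).

For (iii) we use the spin echo identity $Z_RU_0Z_R=U_0$. Choose $p\in\cD$, supported in $K$ and equal to $\beta(U_0)/2$ on $[a,b]$, and let $p'=p\sqrt{2+|p|^2}$. Then $1+|p'|^2=(1+|p|^2)^2$, so $\Delta_{p'}=\Delta_p^2$. Since $2\arctan\frac12+\arctan\frac34=\frac\pi2$, we have $J(p)J(p')J(p)=U_0$ on $[a,b]$. By \eqref{eq:shift}, there are $r_1,r_2,r_3\in\cD$ with
\[
 S_{r_1}=\Delta_pJ(p),\qquad S_{r_2}=\Delta_pJ(-p')\Delta_p,\qquad S_{r_3}=J(p)\Delta_p .
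\]
Take $D$ from Lemma~\ref{lem:flat} with $\delta=\pi/4$. Apply a leg realizing $DS_{r_1}$, retrace a leg realizing $DS_{r_2}D$, and apply a leg realizing $S_{r_3}D$. The energy is bounded, and the final state is arbitrarily close to
\[
 Z_RS_{r_3}S_{r_2}^{-1}S_{r_1}Z_R=Z_RU_0Z_R=U_0 .\qedhere
\]
\end{proof}

\subsection{Many reversals}

For $\xi\in\mathbb C$, let
\[
 \Gamma(\xi)=\exp\begin{pmatrix}0&-\bar\xi\\ \xi&0\end{pmatrix},\qquad\text{so that}\qquad \Gamma(\vartheta e^{i\theta})=J(e^{i\theta}\tan\vartheta)\quad(0\le\vartheta<\pi/2).
\]
For $W\in\SU$, the distance $d(W)$ is the least norm $\|c\|_{L^2(0,1)}$ of a complex control $c$ that steers
\begin{equation}
\label{eq:SR}
 \dot\Psi=\begin{pmatrix}0&-\bar c\\ c&0\end{pmatrix}\Psi
\end{equation}
from $\Psi(0)=\Id$ to $\Psi(1)=W$. The function $d$ is continuous, $d(W_1W_2)\le d(W_1)+d(W_2)$, and $d(\Gamma(\xi))\le|\xi|$. Boscain and Rossi \cite[Theorems~1 and~2]{BR} compute $d$, with a normalization twice ours, and show that the minimizer $c$ is unique when $\beta(W)\ne0$.

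\begin{theorem}[Energy law]
\label{thm:many}
For every target $U$,
\[
 \lim_{k\to\infty}k\,\cE_k(U)=\mathcal A(U):=\frac2\pi\inf_{s\in\mathbb R}\int_a^bd(Z_{-s}U)^2\,\frac{\mathrm d\omega}{\omega^2}.
\]
Moreover, if controls with $k$ reversals have energies $e_k$ and errors that tend to zero as $k\to\infty$, then $\liminf ke_k\ge\mathcal A(U)$.
\end{theorem}

\begin{remark}
In this limit, each member of the ensemble contributes the cost of its own optimal control problem \eqref{eq:SR}. The requirement that all members share one input survives only through the common parameter $s$.
\end{remark}

The upper bound needs an exact factorization into small steps that is continuous in $\omega$ and nearly optimal at every $\omega$.

\begin{lemma}
\label{lem:factor}
Let $U$ be a target and $\eta>0$. For all large $N$ there are continuous $\xi_1,\dots,\xi_N:[a,b]\to\mathbb C$ such that, on $[a,b]$,
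\[
 U=\Gamma(\xi_N)\cdots\Gamma(\xi_1),\qquad N\sum_{j=1}^N|\xi_j|^2\le d(U)^2+\eta .
\]
\end{lemma}

\begin{proof}
Let $0<\kappa\le1/4$. Choose a target $\tilde U$ with $\beta(\tilde U)\ne0$, $\|\tilde U-U\|\le\kappa^2/2$ and $d(\tilde U)^2\le d(U)^2+\kappa$ everywhere. Let $c_\omega$ be the unique minimizer for $\tilde U(\omega)$.

The map $\omega\mapsto c_\omega$ is continuous into $L^2(0,1)$. Indeed, if $\omega_n\to\omega$, every weak limit of $c_{\omega_n}$ steers \eqref{eq:SR} to $\tilde U(\omega)$ and has norm at most $\lim d(\tilde U(\omega_n))=d(\tilde U(\omega))$. It therefore equals $c_\omega$, and the convergence of the norms makes the convergence strong.

The family $\{c_\omega\}$ is thus compact. Hence the step functions obtained by averaging $c_\omega$ over $n$ equal subintervals converge to $c_\omega$ in $L^2$, uniformly in $\omega$. Fix a large $n$ and put $\zeta_j(\omega)=\int_{(j-1)/n}^{j/n}c_\omega$. Then $P=\Gamma(\zeta_n)\cdots\Gamma(\zeta_1)$ satisfies
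\[
 \|P-U\|\le\kappa^2,\qquad n\sum_{j=1}^n|\zeta_j|^2\le d(U)^2+\kappa .
\]
The matrix $W=\Gamma(\kappa)UP^{-1}$ has $|\beta(W)|\ge\sin\kappa-\kappa^2\ge\kappa/2$ and $|1-\alpha(W)|\le2\kappa^2$. By Lemma~\ref{lem:pair}(i), $U=\Gamma(-\kappa)J(p')J(p)P$ with $|p|=|p'|\le4\kappa$. Each of the three new factors has the form $\Gamma(\zeta)$, with $\zeta$ continuous and $|\zeta|\le4\kappa$.

Split each factor of $P$ into $\lfloor(1-3\kappa)N/n\rfloor$ equal factors, and each new factor into $\lfloor\kappa N\rfloor$ equal factors. Complete the list with $\xi_j=0$. As $N\to\infty$, uniformly in $\omega$,
\[
 N\sum_j|\xi_j|^2\le\frac{d(U)^2+\kappa}{1-3\kappa}+48\kappa+o(1).
\]
Since $d$ is bounded, it suffices to take $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Upper bound.} Fix $s$ and $\eta$, and apply Lemma~\ref{lem:factor} to $Z_{-s}U$. Then $\max_j\|\xi_j\|_\infty=\mathcal O(N^{-1/2})$, and $\Gamma(\xi_j)=J(p_j)^2$ with $p_j$ continuous and $|p_j|=\tan(|\xi_j|/2)$.

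Keep $N$ fixed. Approximate each $p_j$ uniformly on $[a,b]$ by functions $\tilde p_j\in\cD$ of no larger supremum, supported in shrinking neighborhoods of $[a,b]$. Lemma~\ref{lem:pair}(ii) gives $J(\tilde p_j)^2=S_{r_j'}^{-1}S_{r_j}$. By Lemma~\ref{lem:scatter}, the angles $\phi_{r_j}$ and $\phi_{r_j'}$ are bounded by some $\delta_N=\mathcal O(N^{-1/2})$, independently of the approximation.

Start with an idle backward leg of duration $R$. For $j=1,\dots,N$, apply a leg realizing $S_{r_j}$ and then retrace a leg realizing $S_{r'_j}$. End with an idle forward leg of duration $R+s$. This control has $2N+1$ reversals. As $R\to\infty$, its final state tends to $Z_sJ(\tilde p_N)^2\cdots J(\tilde p_1)^2$, which is arbitrarily close to $U$. By Lemma~\ref{lem:scatter},
\begin{align*}
 \cE_{2N+1}(U)&\le(1+\sec\delta_N)\,\frac2\pi\sum_{j=1}^N\int_a^b\log\bigl(1+|p_j|^2\bigr)\frac{\mathrm d\omega}{\omega^2}\\
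 &\le\frac{1+o(1)}{\pi N}\int_a^b\bigl(d(Z_{-s}U)^2+\eta\bigr)\frac{\mathrm d\omega}{\omega^2}.
\end{align*}
Since $\cE_k$ is nonincreasing in $k$, we obtain $\limsup k\,\cE_k(U)\le\mathcal A(U)$.

\emph{Lower bound.} It is enough to prove the last assertion of the theorem, because there are controls with error at most $1/k$ and energy at most $\cE_k(U)+k^{-2}$. Passing to a subsequence that attains the lower limit, we may assume that $ke_k$ is bounded.

Apply Lemma~\ref{lem:leg}(i) to each of the at most $k+1$ legs, retracing it first if it is backward. This gives $L_j$, $F_j$ and $\ell_j$, with $\sum\ell_j\le e_k/2$. For real $\omega$, the propagator $X_j$ of the $j$th leg has $\alpha(X_j)=e^{-iL_j\omega}F_j$ if the leg is forward, and $\alpha(X_j)=e^{iL_j\omega}\bar F_j$ if it is backward. Let $F_+$ and $F_-$ be the products of the $F_j$ over the forward and the backward legs, respectively, and let $s=\sum\pm L_j$ with the corresponding signs.

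Every $W\in\SU$ with $\alpha\ne0$ equals $|\alpha|^{-1}\diag(\alpha,\bar\alpha)\,\Gamma(\xi)$ with $|\xi|=\arccos|\alpha|$, and diagonal conjugation preserves $|\xi|$. Moving the diagonal factors to the left, we write the final state, for almost every $\omega$, as
\[
 X=Z_s\,\diag(g,\bar g)\prod_j\Gamma(\xi_j),\qquad g=\frac{F_+\bar F_-}{|F_+F_-|},\qquad|\xi_j|=\arccos|F_j| .
\]
Since $\vartheta^2\le2\log\sec\vartheta$ for $0\le\vartheta<\pi/2$, the Cauchy--Schwarz inequality gives
\[
 d\bigl(\diag(\bar g,g)Z_{-s}X\bigr)^2\le(k+1)\sum_j|\xi_j|^2\le2(k+1)\sum_j\log\frac1{|F_j|}.
\]
By Lemma~\ref{lem:leg}(ii) and the evenness of $|F_j|$,
\begin{equation}
\label{eq:lower}
 \int_a^bd\bigl(\diag(\bar g,g)Z_{-s}X\bigr)^2\,\frac{\mathrm d\omega}{\omega^2}\le\frac\pi2(k+1)e_k .
\end{equation}
Lemma~\ref{lem:leg}(ii) also applies to $F_\pm$, with $\ell\le e_k/2$. By the Poisson formula,
\[
 \frac1\pi\int_{\mathbb R}\frac{|1-F_\pm(\omega)|^2}{1+\omega^2}\dd\omega\le2-2\re F_\pm(i)\le e_k\to0 .
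\]
Thus $g\to1$ in measure on $[a,b]$, while $X\to U$ uniformly. The function $d$ is bounded and uniformly continuous. So the left-hand side of \eqref{eq:lower} equals $\int_a^bd(Z_{-s}U)^2\omega^{-2}\dd\omega+o(1)$, however $s$ varies with $k$. This proves that $\liminf ke_k\ge\mathcal A(U)$.
\end{proof}

\section{EXAMPLES}
\label{sec:examples}

We return to the basis of \eqref{eq:intro}. Consider first $U=\exp(-if(\omega)\sigma_y)$, with $f$ continuous and $|f|\le\pi/2$. The distance $d(W)$ is at least the spherical distance $\arccos\re\alpha(W)$, and multiplication by $e^{is\omega\sigma_x}$ preserves $|\alpha|$. Hence $d(e^{is\omega\sigma_x}U)\ge|f|$, with equality at $s=0$, and
\[
 \mathcal A(U)=\frac2\pi\int_a^b\frac{f(\omega)^2}{\omega^2}\dd\omega .
\]

For $f\in C_c^\infty((0,\infty))$, the control of \cite{LC} has $2N+1$ reversals. Its transverse input consists of $2N$ truncated copies of $\hat g/(2N\sqrt{2\pi})$, where $\hat g$ is the unitary Fourier transform of the even function defined by $\omega g(2\omega)=f(\omega)$ for $\omega>0$. By Plancherel's theorem, its energy is at most
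\[
 \frac1{4\pi N}\int_{\mathbb R}g^2=\frac1{\pi N}\int_0^\infty\frac{f(\omega)^2}{\omega^2}\dd\omega .
\]
So, when $|f|\le\pi/2$, Theorem~\ref{thm:many} shows that this Fourier design is asymptotically optimal for its number of reversals. The only loss comes from the part of $f$ outside $[a,b]$, and it can be made arbitrarily small.

The first experiment of \cite{LC} has $[a,b]=[1/2,1]$ and $f=\pi/2$ on this interval. In that case $\cE_k$ is finite exactly when $k\ge2$, and $\cE_k\sim\pi/(2k)$. For $f=\pi/4$ on the same interval, $\cE_k$ is finite exactly when $k\ge3$, and $\cE_k\sim\pi/(8k)$. The smaller rotation is cheaper in the limit, but it needs one more reversal.

The second experiment of \cite{LC} has the target $\exp(-i\frac{\pi}{6\omega}\sigma_x)$ on $[1/2,1]$, and exchanges the roles of the two inputs. With this exchange, the formula above gives the constant $7\pi/54$. Without it, the target is a rotation $\exp(-if\sigma_x)$ about the carrier axis. The distance formula of \cite{BR} then gives
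\[
 \mathcal A(U)=\frac2\pi\inf_{s\in\mathbb R}\int_a^b\psi_s(2\pi-\psi_s)\,\frac{\mathrm d\omega}{\omega^2},
\]
where $\psi_s(\omega)\in[0,2\pi)$ is the residue of $f(\omega)-s\omega$ modulo $2\pi$.

\section{CONCLUSION}

For the driftless ensemble \eqref{eq:intro} with free duration, three reversals of the carrier allow every continuous target to be approximated with bounded transverse energy, and two do not. With $k$ reversals, the least energy is $(\mathcal A(U)+o(1))/k$. The proofs give neither the best constant in Theorem~\ref{thm:three} nor an estimate of the duration, and we have not shown that the logarithmic bounds in Theorem~\ref{thm:two} are attained. These questions are left for future work, together with the corresponding thresholds for systems with more than two levels.

\end{document}
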